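# The Upload–Download Tradeoff for Secure and Private Multiplication of a Single Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user holds a confidential row vector $A$ and wants $AB_\theta$, where the public matrices $B_1,\dots,B_M$ are stored at $N$ non-colluding servers. No server may learn anything about $A$ or $\theta$. The best known schemes process many rows together, and we ask what is possible with only one. We allow the upload to depend on $\theta$ and charge for fixed-length messages of the same size at every server. For every $M$, over all sufficiently large finite fields, the normalized upload and download costs can approach any pair with $1/U+1/D=1-1/N$. For long vectors we prove a converse that applies to all schemes, linear or not. It shows that this curve meets the boundary of the achievable region whenever $N/U$ is a fraction with denominator at most $M$, and that the curve is the exact tradeoff as $M\to\infty$. For fixed $M$ the tradeoff is not convex, unless $(N,M)=(2,1)$. With two servers and a suitable field, we attain $U=D=4$ for every $M$, whereas schemes that are linear over the field need $UD\ge 4M$.

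## I. Introduction

A user who outsources a matrix product may need to hide both its data and the public matrix that it applies. Kim and Lee [2] gave a polynomial code for this task. Chang and Tandon [1] studied the tradeoff between upload and download, and improved on [2] by combining secret sharing with coded private information retrieval [3]. They left the converse open.

Jia and Jafar [4] then achieved the convex hull of the pairs
$$
(U,D)=\Big(\frac NK,\ \frac{N}{N-K-1}\Big),\qquad K=1,\dots,N-2, \tag{1}
$$
for any library size. To our knowledge, this is the best published tradeoff for large libraries. Later constructions [5]–[8] address stragglers, collusion and computation.

The tradeoffs in [1] and [4] rely on the confidential matrix having many rows. The scheme of [1] divides the rows into $(K-1)N^M$ blocks, and (1) uses $K(N-K-1)$ blocks. The proof in [1] that the tradeoff is convex also divides the rows. However, a user who submits one input to a privately chosen linear model has a single row. So does a user whose next input depends on the last output. What is the tradeoff when there are no rows to divide?

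*Main Contributions:* We answer this question exactly in the limit of large libraries, for long vectors, large fields, and fixed-length messages of equal size.

- One row suffices to approach every point of the curve $1/U+1/D=1-1/N$, for any $M$. The curve passes through the points (1), improves on the segments between them, and also exists for $N=2$.
- No scheme can improve both costs at a point of the curve where $N/U$ has denominator at most $M$. For two servers and $M\le3$, we determine the whole region.
- Linearity over the field is a real restriction. With two servers it forces $UD\ge4M$.

The scheme uses approximate derivations of a finite field. Its ingredients have precedents. Subfields of coprime degrees were used for Reed–Solomon repair in [9], and in secure matrix multiplication in [10]. Alignment along monomials comes from [11], [12]. Recovering a sum from short descriptions of its terms goes back to [13], and rounding in prime fields was used for repair in [14]. The converse combines a version of the balanced rooted trees of Bukh and Conlon [15] with an argument in the style of the acyclic bound for index coding [16].

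## II. Problem Formulation

Let $\mathbb F$ be a field with $q$ elements. Entropies are in $q$-ary units. The user has $A\in\mathbb F^{1\times d_2}$ and an index $\theta\in[M]$. Each of $N\ge2$ servers stores $B=(B_1,\dots,B_M)$, where $B_m\in\mathbb F^{d_2\times d_3}$. All entries of $A$ and $B$ are independent and uniform.

From $A$, $\theta$ and private randomness, the user forms an upload $\widetilde A_n$ for server $n$. Any query is part of this upload. The server returns $Z_n=z_n(\widetilde A_n,B)$, where $z_n$ is an arbitrary function. We require the following for all $n$ and $\theta$.

**Security Constraint:** $I(A;\widetilde A_n)=0$.

**Privacy Constraint:** The distribution of $\widetilde A_n$ does not depend on $\theta$.

**Decodability Constraint:** $H(AB_\theta\mid Z_1,\dots,Z_N,\widetilde A_1,\dots,\widetilde A_N,A)=0$.

If every upload takes at most $q^u$ values and every answer takes at most $q^v$ values, the costs are
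$$
U=\frac{Nu}{d_2},\qquad D=\frac{Nv}{d_3}.
$$
A pair $(U,D)$ of positive reals is *achievable* if, for every $\epsilon>0$, there are schemes with arbitrarily large $d_2$ and costs at most $(U+\epsilon,D+\epsilon)$. The field and $d_3$ may be chosen freely. Let $D^*(U)$ be the infimum of $D$ over achievable pairs $(U,D)$.

This model differs from [1] in two ways. First, the encoding of $A$ may depend on $\theta$, and the decoder may use $A$ and the uploads. Our schemes use the former freedom but not the latter, and our converse allows both. Second, we measure lengths rather than entropies, normalize the upload by the length of $A$, and charge every server as much as the busiest one.

We first record the limits of linear coding. Call a scheme *$\mathbb F$-linear* if it has the following form.

- The upload consists of a query $Q_n$ and a vector $y_n\in\mathbb F^u$. The tuple of queries is independent of $A$.
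- Given $\theta$ and the queries, each $y_n$ is $\mathbb F$-linear in $A$ and an independent uniform vector $R$.
- The answer is $Z_n=y_n\Phi_n$, where $\Phi_n\in\mathbb F^{u\times v}$ is any function of $(Q_n,B)$.
- The output is $\sum_n Z_nG_n$, where the $G_n$ depend on $\theta$ and the queries.

**Proposition 1.** *Even if queries are free, an $\mathbb F$-linear scheme has $UD\ge N^2/(N-1)$. If $N=2$, it has $UD\ge4M$.*

**Proof:** Fix $\theta$. Given the queries, the probability that $y_N=0$ at a given value of $A$ is either zero or equal to its value at $A=0$. By security, its average over the queries does not depend on $A$. Hence it is never zero.

So for every possible tuple of queries and every $A$, some $R$ gives $y_N=0$. For this $R$, we have $AB_\theta=\sum_{n<N}y_n\Phi_nG_n$ for every library. Thus $\Phi_1,\dots,\Phi_{N-1}$ determine $B_\theta$, and $(N-1)uv\ge d_2d_3$.

If $N=2$, fix a possible value of $Q_1$. By privacy it occurs under every $\theta$. Then $\Phi_1$ determines all $M$ matrices, so $uv\ge Md_2d_3$. ∎

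A few elementary schemes will turn out to be optimal.

**Proposition 2.** *The pair $(N/(N-1),NM)$ is achievable. For $N=2$, so is $(2M,2)$. For $N=2$ and $M=3$, so are $(3,4)$ and $(4,3)$.*

**Proof:** Split $A$ into $N-1$ blocks $A_n$, and split each $B_m$ into the matching row blocks $B_m^{n}$. Let $R$ be uniform. Server $n<N$ receives $A_n+R$ and returns $(A_n+R)B_m^n$ for all $m$. Server $N$ receives $R$ and returns $R\sum_nB_m^n$ for all $m$. This gives the first pair.

Now let $N=2$. Suppose there are matrices $E_\theta\in\mathbb F^{d_2\times u}$ and $G_\theta\in\mathbb F^{v\times d_3}$ such that, for every library, some $\Phi$ satisfies $E_\theta\Phi G_\theta=B_\theta$ for all $\theta$. The user uploads $AE_\theta+R$ and $R$, and each server multiplies its upload by $\Phi$. The user multiplies the difference of the answers by $G_\theta$. Transposing the equations exchanges $U$ and $D$.

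The choice $\Phi=[B_1\ \cdots\ B_M]$ gives $(2,2M)$, and hence $(2M,2)$. For $M=3$, let $\Phi$ be a $3\times2$ array of blocks of size $(d_2/2)\times d_3$. Let $E_\theta$ select the two block rows other than $\theta$. Let $G_1,G_2,G_3$ select the first block column, the second, and their sum. Each block row is subject to two independent equations, so $\Phi$ exists. This gives $(3,4)$, and hence $(4,3)$. ∎

## III. Main Results and Discussion

**Theorem 1.** *For every $N\ge2$ and $M\ge1$, every pair with*
$$
\frac1U+\frac1D\le1-\frac1N \tag{2}
$$
*is achievable. More precisely, let $\alpha,\beta,\ell$ be positive integers with $\alpha+\beta=(N-1)\ell$, and let $\epsilon>0$. There is a $q_0=q_0(N,M,\alpha,\beta,\epsilon)$ such that, over every field with $q\ge q_0$, and whenever $\alpha\mid d_2$ and $\beta\mid d_3$, some scheme has*
$$
U=\frac{N\ell}{\alpha},\qquad D\le\frac{N\ell}{\beta}+\epsilon .
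$$

**Theorem 2.** *Let $\kappa\in[0,N-1]$ be a fraction with denominator at most $M$. Every achievable pair satisfies*
$$
\frac NU\le\kappa\qquad\text{or}\qquad\frac ND\le N-1-\kappa .
$$

**Corollary 1.**

*(a) If $0<\kappa<N-1$ has denominator at most $M$, then $\big(\frac N\kappa,\frac N{N-1-\kappa}\big)$ is achievable, and no achievable pair is smaller in both coordinates.*

*(b) Every achievable pair satisfies $\frac1U+\frac1D\le1-\frac1N+\frac1{NM}$. Hence a pair is achievable for every $M$ if and only if it satisfies (2).*

*(c) If $(N,M)\ne(2,1)$, then $D^*(U)=NM$ for $\frac N{N-1}\le U<\frac N{N-1-1/M}$, and $D^*$ is not convex.*

*(d) Let $N=2$. For $M=2$, a pair is achievable if and only if it is coordinatewise at least $(2,4)$ or $(4,2)$. For $M=3$, the same holds with the four pairs $(2,6),(3,4),(4,3),(6,2)$.*

**Proof:** Part (a) is immediate from the two theorems.

For an achievable pair, put $x=N/U$ and $y=N/D$. Theorem 2 with $\kappa=N-1$ and $\kappa=0$ gives $x,y\le N-1$. It then says that the open interval $(N-1-y,\,x)$ contains no fraction with denominator at most $M$. So $x+y-(N-1)\le1/M$, which proves (b).

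For (c), apply Theorem 2 with $\kappa=N-1-1/M$, together with Proposition 2. By Theorem 1, $D^*(U)<NM$ for large $U$. A convex function that is constant on an interval cannot take a smaller value elsewhere.

For (d), there are consecutive fractions $\kappa_1<\kappa_2$ in $[0,1]$, with denominators at most $M$, such that $x\le\kappa_2$ and $y\le1-\kappa_1$. The resulting pairs $(2/\kappa_2,\,2/(1-\kappa_1))$ are those listed. Proposition 2 achieves them. ∎

**Remark 1.** Theorem 1 can be applied to each row of a matrix. Since the curve is strictly convex, it improves on [4] between any two consecutive points of (1). For two servers, (1) is empty and [1] gives only $(2,2M)$.

**Remark 2.** Theorem 2 concerns a single row. At minimum upload, [1] attains $D=NM/(N-1)$ with many rows, whereas one row requires $D=NM$. Part (c) does not contradict the convexity lemma of [1], whose proof divides the rows between two schemes.

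### A. Illustrative Example: $(N=2$, any $M)$

For suitable fields, the point $U=D=4$ has a short exact construction. Let $p_1,\dots,p_M$ be distinct primes with product $g$, and let $\mathbb F=\mathbb F_{2^g}$. Choose $x_m\in\mathbb F$ of degree $p_m$ over $\mathbb F_2$, and put
$$
\sigma_m(w)=w^{2^{g/p_m}} .
$$
This automorphism moves $x_m$ and fixes $x_{m'}$ for every $m'\neq m$.

The user draws independent uniform vectors $R_1,R_2$. It sends $(A+R_1,\ x_\theta A+R_2)$ to the first server and $(R_1,R_2)$ to the second. Each upload is uniform, whatever $A$ and $\theta$ are. For each vector $y$ that it receives, a server returns
$$
f(y)=\sum_{m=1}^M\sigma_m(yB_m),
$$
where $\sigma_m$ acts entrywise. Since $f$ is additive, the user obtains $f(A)$ and $f(x_\theta A)$ by subtraction. Every summand of $f$ except the one with $m=\theta$ commutes with multiplication by $x_\theta$. Therefore
$$
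f(x_\theta A)-x_\theta f(A)=\big(\sigma_\theta(x_\theta)-x_\theta\big)\,\sigma_\theta(AB_\theta),
$$
which determines $AB_\theta$.

Thus $U=D=4$. For $M\ge2$, Theorem 2 with $\kappa=1/2$ shows that no achievable pair has both costs below $4$. For $M\ge5$, Proposition 1 shows that no $\mathbb F$-linear scheme reaches this point.

## IV. Proof of Theorem 1

The general scheme replaces automorphisms by maps that behave like partial derivatives. A finite field has no nonzero derivation, but a large one has maps that obey the rules of differentiation up to a small set of errors.

**Lemma 1.** *Let $J\ge1$ and $\delta>0$. Every sufficiently large finite field has elements $x_1,\dots,x_J$, maps $\partial_1,\dots,\partial_J:\mathbb F\to\mathbb F$, and a subset $\mathcal E$ with $|\mathcal E|\le q^\delta$, such that for all $i,j,w,w'$,*
$$
\partial_j(w+w')-\partial_j(w)-\partial_j(w')\in\mathcal E, \tag{3}
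$$
$$
\partial_j(x_iw)-x_i\,\partial_j(w)-\mathbf 1[i=j]\,w\in\mathcal E. \tag{4}
$$

**Proof:** Choose $k\ge 2$ with $(1+1/k)^J\le1+\delta/2$, and put $L=k^J$. We first find $\gamma\in\mathbb F$ and a digit set $\mathcal D\ni0$ with two properties:

- every element of $\mathbb F$ equals $\sum_{i<L}c_i\gamma^i$ for some $c_i\in\mathcal D$;
- the set $\mathcal D'=\mathcal D+\mathcal D-\mathcal D-\mathcal D$ has size at most $q^{1/L+o(1)}$ as $q\to\infty$.

Write $q=p^g$ and $\mathbb F=\mathbb F_p(\xi)$. One choice is $\gamma=\xi^{b}$ with $b=\lceil g/L\rceil$, taking $\mathcal D$ to be the $\mathbb F_p$-span of $1,\xi,\dots,\xi^{b-1}$. It gives $|\mathcal D'|\le p\,q^{1/L}$. Another is the integer $\gamma=\lceil p^{1/L}\rceil$, with
$$
\mathcal D=\Big\{\sum_{i<g}n_i\xi^i:\ n_i\in\{0,\dots,\gamma-1\}\Big\}.
$$
It gives $|\mathcal D'|\le(4\gamma)^g\le8^gq^{1/L}$. Both choices have the first property. The better one has the second, because $\min(p,8^g)\le2^{\sqrt{3\log_2q}}$.

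Put $x_j=\gamma^{k^{j-1}}$ and $x=(x_1,\dots,x_J)$. The monomials in $x$ with all exponents below $k$ are $1,\gamma,\dots,\gamma^{L-1}$. So for each $w\in\mathbb F$ we can fix a polynomial $\widehat w\in\mathbb F[X_1,\dots,X_J]$, with coefficients in $\mathcal D$ and degree below $k$ in each variable, such that $\widehat w(x)=w$. Define
$$
\partial_j(w)=\frac{\partial\widehat w}{\partial X_j}(x).
$$

Let $\mathcal K$ be the set of polynomials that vanish at $x$, have coefficients in $\mathcal D-\mathcal D-\mathcal D$, and have degree at most $k$ in each variable. The map $(\Delta,w)\mapsto\Delta+\widehat w$ is injective on $\mathcal K\times\mathbb F$, since evaluation at $x$ recovers $w$. Its values have coefficients in $\mathcal D'$. Hence
$$
|\mathcal K|\le q^{-1}|\mathcal D'|^{(k+1)^J}\le q^{\delta/2+o(1)} .
$$

Let $\mathcal E=\{(\partial\Delta/\partial X_j)(x):\Delta\in\mathcal K,\ j\in[J]\}$. Then $|\mathcal E|\le J|\mathcal K|\le q^\delta$ for large $q$. The polynomials $\widehat{w+w'}-\widehat w-\widehat{w'}$ and $\widehat{x_iw}-X_i\widehat w$ lie in $\mathcal K$. Differentiating them at $x$ gives (3) and (4). ∎

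The errors will be removed using short sketches.

**Lemma 2.** *Let $\mathcal S\subseteq\mathbb F$ be nonempty, and let $C$ be a positive integer. There is a map $h$ on $\mathbb F$, taking at most $(8C)^{4\log_2|\mathcal S|+2}$ values, with the following property. A sum $w=\pm w_1\pm\dots\pm w_C$ with known signs is determined by $h(w_1),\dots,h(w_C)$ together with any element of $w+\mathcal S$.*

**Proof:** Let $p$ be the characteristic. For $\lambda\in\mathbb F$, the map $\varphi_\lambda(w)=\mathrm{Tr}_{\mathbb F/\mathbb F_p}(\lambda w)/p\in\mathbb R/\mathbb Z$ is additive. If $w\ne0$ and $\lambda$ is uniform, then $\varphi_\lambda(w)$ is at distance at least $1/4$ from zero with probability at least $\lfloor p/2\rfloor/p\ge1/3$.

Put $r=\lceil4\log_2|\mathcal S|\rceil+1$, so that $|\mathcal S|^2(2/3)^r<1$. By the union bound, there are $\lambda_1,\dots,\lambda_r$ such that any two distinct elements of $\mathcal S$ have images at distance at least $1/4$ under some $\varphi_{\lambda_i}$.

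Let $h(w)$ list the values $\varphi_{\lambda_i}(w)$, each rounded down to a multiple of $1/(8C)$. The sketches of $w_1,\dots,w_C$ give every $\varphi_{\lambda_i}(w)$ with error less than $1/8$. Given $z\in w+\mathcal S$, only one element of $z-\mathcal S$ fits these estimates. ∎

We now describe the scheme. Apply Lemma 1 with $J=M\alpha\beta$, indexing the elements and maps by triples $j=(m,s,t)\in[M]\times[\alpha]\times[\beta]$. Call an element of $\mathcal E\cup\bigcup_j(-x_j\mathcal E)$ an *error term*. Let $\mathcal S$ be the set of sums of $3\alpha J$ error terms, so that
$$
|\mathcal S|\le\big((J+1)q^\delta\big)^{3\alpha J}. \tag{5}
$$
Take $h$ from Lemma 2 with $C=2\alpha$. All maps act on vectors entrywise.

Split $A=[A_1\ \cdots\ A_\alpha]$, and split each $B_m$ into an $\alpha\times\beta$ array of equal blocks $B^{(m,s,t)}$. The $t$-th block of $AB_\theta$ is
$$
W_t=\sum_{s=1}^\alpha A_sB^{(\theta,s,t)} .
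$$

**Phase 1** *(Secure Upload):* The user forms the $\alpha+\beta$ vectors
$$
c_s=A_s\quad(s\in[\alpha]),\qquad c_{\alpha+t}=\sum_{s=1}^\alpha x_{(\theta,s,t)}A_s\quad(t\in[\beta]).
$$
It arranges them in $N-1$ groups of $\ell$ and draws independent uniform masks $R_1,\dots,R_\ell\in\mathbb F^{d_2/\alpha}$. Server $n<N$ receives group $n$, with $R_i$ added to its $i$-th member. Server $N$ receives $R_1,\dots,R_\ell$.

Each upload is uniform for every $A$ and $\theta$, so the scheme is secure and private. The upload cost is $U=N\ell/\alpha$.

**Phase 2** *(Private Download):* For each vector $y$ that it receives, a server returns
$$
f(y)=\sum_j\partial_j\big(yB^{(j)}\big)
$$
and the $J$ sketches $h(yB^{(j)})$. Write $R(i)$ for the mask on $c_i$. The user computes
$$
F_i=f(c_i+R(i))-f(R(i)),\qquad \widetilde W_t=F_{\alpha+t}-\sum_sx_{(\theta,s,t)}F_s .
$$

Consider one entry of $\widetilde W_t$, and let $w_s^j$ be the corresponding entry of $A_sB^{(j)}$. Apply (3) to remove the masks. Up to $\alpha+1$ error terms, the contribution of index $j$ is then
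$$
\partial_j\Big(\sum_sx_{(\theta,s,t)}w_s^j\Big)-\sum_sx_{(\theta,s,t)}\,\partial_j(w_s^j).
$$
After $\alpha-1$ applications of (3) and $\alpha$ applications of (4), this becomes
$$
\sum_s\mathbf 1[j=(\theta,s,t)]\,w_s^j ,
$$
with $2\alpha-1$ further error terms. Summing over $j$ shows that every entry of $\widetilde W_t-W_t$ lies in $\mathcal S$.

On the other hand,
$$
W_t=\sum_s\Big((c_s+R(s))B^{(\theta,s,t)}-R(s)B^{(\theta,s,t)}\Big)
$$
is a signed sum of $2\alpha$ vectors whose sketches were downloaded. By Lemma 2, the user recovers every $W_t$ without error.

By (5), the length of the sketch of one entry, in $q$-ary symbols, is at most
$$
\tau=12\alpha J\log_2(16\alpha)\big(\delta+\log_q(J+1)\big)+2\log_q(16\alpha).
$$
Hence $D\le(N\ell/\beta)(1+J\tau)$. Taking $\delta$ small and then $q$ large gives $D\le N\ell/\beta+\epsilon$. The pairs $(N\ell/\alpha,N\ell/\beta)$ are dense on the boundary of (2), which completes the proof. ∎

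## V. Proof of Theorem 2

Suppose that an achievable pair violates both inequalities. Then there are constants $\eta\in(0,1)$ and $C>0$, and schemes with arbitrarily large $d_2$, such that
$$
\kappa u\le(1-\eta)d_2,\qquad(N-1-\kappa)v<(1-\eta)d_3,\qquad v\le Cd_3. \tag{6}
$$
Put $c=NMC/\eta$, and fix such a scheme with $\eta d_2>c+M$.

Let $e\le M$ be the reduced denominator of $\kappa$. We will join $e$ executions of the scheme, with distinct indices, along common uploads. The first bound in (6) will limit what one set of uploads reveals about the desired products. The answers to the remaining uploads will then be too short to supply the rest.

**Step 1** *(A tree of sessions):* We build a set of nodes, each assigned to a server and marked *pinned* or *free*. Start with one pinned node at server $1$, and call it the current node.

For $i=1,\dots,e$, *session $i$* consists of the current node and $N-1$ new nodes, one at each other server. Pin
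$$
r_i=\lfloor i\kappa\rfloor-\lfloor(i-1)\kappa\rfloor
$$
of the new nodes and leave the others free. If any new node is free, make one such node the current node. In total there are at most $NM$ nodes, of which $e(N-1-\kappa)$ are free.

For a set $S$ of sessions, let $\mathcal P(S)$ and $\mathcal F(S)$ be its pinned and free nodes. Call a nonempty set $S$ *connected* if it cannot be split into two nonempty parts with no common free node. We claim that every connected $S$ satisfies
$$
|\mathcal P(S)|\le\kappa|S|+1. \tag{7}
$$

Let $i=\min S$ and $j=\max S$. Suppose that $i<l<j$ and $l\notin S$. If session $l$ created a free node, the sessions before $l$ would share no node with those after $l$, and $S$ would not be connected. Hence $r_l=N-1\ge\kappa$. It follows that
$$
\sum_{l\in S}r_l\le\lfloor j\kappa\rfloor-\lfloor(i-1)\kappa\rfloor-\kappa(j-i+1-|S|)\le\kappa|S|+\{(i-1)\kappa\},
$$
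where braces denote the fractional part.

The only other node that can belong to $\mathcal P(S)$ is the initial node. It lies in session $1$ alone, because either $e=1$ or $r_1<N-1$. When $i=1$ the fractional part is zero, so (7) holds in all cases.

**Step 2** *(Filling the tree):* Let $\mu_i$ be the joint law of $(A,\widetilde A_1,\dots,\widetilde A_N)$ when $\theta=i$. By privacy, the marginal $\pi_n$ of $\widetilde A_n$ is the same for all $i$.

Draw an upload for the initial node from $\pi_1$. For $i=1,\dots,e$, draw an input $A^{(i)}$ and the new uploads of session $i$ from $\mu_i$, conditioned on the upload at its existing node. Session $i$ then has law $\mu_i$.

The probability of a complete filling is the product of its $e$ session probabilities, divided by
$$
\prod_\nu\pi_{n(\nu)}(y_\nu)^{k_\nu-1}.
$$
Here node $\nu$ is at server $n(\nu)$, holds the upload $y_\nu$, and lies in $k_\nu$ sessions. The same law therefore results if we start at any node and draw the sessions outward along the tree. By security, each input drawn in this way is uniform and independent of everything drawn earlier. Consequently,
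$$
(A^{(1)},\dots,A^{(e)})\ \text{ is uniform and independent of the upload at any one node.} \tag{8}
$$

**Step 3** *(Few inputs are exposed):* Fix the uploads on a set $\mathcal P$ of nodes. Their answers $Z_{\mathcal P}$ are then functions of $B$. Write $B_{-i}$ for the library without $B_i$. Say that these uploads *expose* $a\in\mathbb F^{1\times d_2}$ at index $i$ if
$$
H(aB_i\mid Z_{\mathcal P},B_{-i})<(1-\eta)d_3 .
$$
Let $a_1,\dots,a_k$ be linearly independent exposed vectors. Their products with $B_i$ are independent and uniform given $B_{-i}$, so
$$
k\eta d_3\le\sum_{l=1}^kI(a_lB_i;Z_{\mathcal P}\mid B_{-i})\le I(a_1B_i,\dots,a_kB_i;Z_{\mathcal P}\mid B_{-i})\le NMv .
$$
Thus $k\le c$, and at most $q^c$ vectors are exposed at each index.

Call a connected set $S$ *bad* for a filling if the uploads on $\mathcal P(S)$ expose $A^{(i)}$ at index $i$ for every $i\in S$. Condition on the upload at one node of $\mathcal P(S)$, if there is one. By (7), the remaining uploads on $\mathcal P(S)$ take at most $q^{\kappa|S|u}$ joint values. Each value exposes at most $q^{c|S|}$ tuples of inputs. By (8) and (6),
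$$
\Pr[S\text{ is bad}]\le q^{|S|(\kappa u+c-d_2)}\le q^{c-\eta d_2}<2^{-M}.
$$
There are fewer than $2^M$ connected sets. We may therefore fix a filling of positive probability for which none is bad. From now on, only $B$ is random.

**Step 4** *(The answers are too short):* Put $W_i=A^{(i)}B_i$. By decodability, $W_i$ is a function of the answers in session $i$. We prove by induction on $|S|$ that every set $S$ of sessions satisfies
$$
H\big(Z_{\mathcal F(S)}\mid Z_{\mathcal P(S)},W_S\big)\le v|\mathcal F(S)|-(1-\eta)d_3|S| . \tag{9}
$$

The empty set is trivial. If a nonempty $S$ is not connected, split it into two parts with disjoint sets of free nodes. Adding (9) for the two parts gives (9) for $S$, by subadditivity and because conditioning does not increase entropy.

If $S$ is connected, choose $i\in S$ whose input is not exposed by $\mathcal P(S)$, and put $S'=S\setminus\{i\}$. Since $Z_{\mathcal F(S)}$ and $Z_{\mathcal P(S)}$ determine $W_i$, the left side of (9) equals
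$$
H\big(Z_{\mathcal F(S)}\mid Z_{\mathcal P(S)},W_{S'}\big)-H\big(W_i\mid Z_{\mathcal P(S)},W_{S'}\big).
$$
Each node of $\mathcal F(S)\setminus\mathcal F(S')$ contributes at most $v$ to the first entropy. By the induction hypothesis for $S'$, that entropy is at most $v|\mathcal F(S)|-(1-\eta)d_3|S'|$.

The sessions have distinct indices, so $W_{S'}$ is a function of $B_{-i}$. The second entropy is therefore at least $H(W_i\mid Z_{\mathcal P(S)},B_{-i})$, which is at least $(1-\eta)d_3$. This proves (9).

Finally, taking $S=[e]$ gives
$$
0\le e\big((N-1-\kappa)v-(1-\eta)d_3\big),
$$
which contradicts (6). ∎

## VI. Conclusions

For a single long vector over a large field, with fixed-length messages of equal size, the optimal tradeoff for large libraries is $1/U+1/D=1-1/N$. For a fixed library, this curve meets the boundary of the achievable region whenever $N/U$ has denominator at most $M$.

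Two questions remain open. We have determined the boundary between those points only in the cases of Corollary 1(c) and (d). Also, our constructions need a number of bits per symbol that grows at least exponentially with $M$. We do not know whether two servers can achieve costs bounded independently of $M$ for a single vector over a fixed field.

## References

[1] W.-T. Chang and R. Tandon, "On the upload versus download cost for secure and private matrix multiplication," *IEEE ITW*, 2019. arXiv:1906.10684.

[2] M. Kim and J. Lee, "Private secure coded computation," *IEEE Commun. Lett.*, 2019.

[3] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, 2018.

[4] Z. Jia and S. A. Jafar, "$X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers," arXiv:1908.10854.

[5] M. Aliasgari, O. Simeone, and J. Kliewer, "Private and secure distributed matrix multiplication with flexible communication load," arXiv:1909.00407.

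[6] Q. Yu and A. S. Avestimehr, "Entangled polynomial codes for secure, private, and batch distributed matrix multiplication: Breaking the 'cubic' barrier," arXiv:2001.05101.

[7] J. Li and C. Hollanti, "Private and secure distributed matrix multiplication schemes for replicated or MDS-coded servers," arXiv:2106.11214.

[8] J. Zhu and S. Li, "A systematic approach towards efficient private matrix multiplication," arXiv:2201.00646.

[9] I. Tamo, M. Ye, and A. Barg, "Optimal repair of Reed–Solomon codes: Achieving the cut-set bound," *IEEE FOCS*, 2017.

[10] R. A. Machado, R. G. L. D'Oliveira, S. El Rouayheb, and D. Heinlein, "Field trace polynomial codes for secure distributed matrix multiplication," arXiv:2108.08798.

[11] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[12] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

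[13] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[14] R. Con and I. Tamo, "Nonlinear repair of Reed–Solomon codes," *IEEE Trans. Inf. Theory*, 2022.

[15] B. Bukh and D. Conlon, "Rational exponents in extremal graph theory," *J. Eur. Math. Soc.*, 2018.

[16] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.
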